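\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\LSDP}{L_{\mathrm{SDP}}}

\title{Near-Optimal Lipschitz Certificates for Deep Networks\\ via Windowed Loop Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robustness certificates for deep networks often rest on an upper bound on the $\ell_2$ Lipschitz constant. For residual networks of depth $L$, the LipLT recursion of Fazlyab, Entesari, Roy and Chellappa gives such a bound. It can, however, exceed by a factor $2^L$ the best constant $\lambda_L$ that follows from the property of the activations used in its proof. LipSDP and its scalable variants can also exceed $\lambda_L$ exponentially. In this paper, we reduce the loss to $1+\eps$ per layer, for every fixed $\eps>0$ and all widths and depths. We give a semidefinite program of polynomial size that is never worse than LipLT or LipSDP, and that is at most $(1+\eps)^{L+1}$ times the smallest $\lambda_L$ obtainable by rescaling neurons. We also approximate $\lambda_L$ within this factor using $\tilde O_\eps(L^2)$ matrix-vector products, or $\tilde O_\eps(L)$ for feedforward ReLU networks. Unless $\mathrm P=\mathrm{NP}$, the factor cannot be reduced to $\exp(L^{1-\delta})$ for any $\delta>0$.
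\end{abstract}

\section{Introduction}

A Lipschitz bound converts the output margin of a classifier into a radius on which its prediction cannot change, and any slack in the bound shrinks that radius proportionally. The product of the layer norms \cite{szegedy} is cheap but loose. Fazlyab, Entesari, Roy and Chellappa \cite[Theorem 3]{liplt} improved it for multi-layer residual networks. Their method, LipLT, subtracts a linear term from each activation, unrolls the network, and applies the triangle inequality.

The only property of the activations that enters this argument is a Lipschitz bound on what remains after the subtraction. There is a best constant $\lambda_L$ implied by this property, but it is the value of a nonconvex problem with one constraint per layer. Neither LipLT nor the semidefinite program LipSDP \cite{lipsdp} comes within a subexponential factor of it in general. We ask how close an efficient method can get when both width and depth are large.

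\paragraph{Our Contribution}
\textbf{(1)} Under the hypotheses of \cite[Theorem 3]{liplt}, in the $\ell_2$ norm, we give a Lipschitz constant that is at most
\[
\min\{\text{LipLT},\ \text{LipSDP},\ (1+\eps)^{L+1}\lambda^\star\}.
\]
Here $\lambda^\star$ is the infimum of $\lambda_L$ over rescalings of the neurons, and is itself at most LipLT and LipSDP. The constant comes from a semidefinite program whose size is polynomial for fixed $\eps$ (Theorem~\ref{thm:sos}).
\textbf{(2)} We give a matrix-free recursion that approximates $\lambda_L$ within $(1+\eps)^{L+1}$. For fixed $\eps$, its number of matrix-vector products grows more slowly with depth than that of LipLT (Theorem~\ref{thm:free}).
\textbf{(3)} We show that both bounds can be exponentially smaller than LipLT and LipSDP, even for feedforward ReLU networks (Proposition~\ref{prop:gap}), and that the factor $\exp(L^{1-\delta})$ is NP-hard to achieve (Theorem~\ref{thm:hard}).

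The main idea is that only the last $O(\eps^{-1}\log(2/\eps))$ layers need accurate treatment. All earlier layers can be replaced by one ellipsoid, at a cost that depends on neither width nor depth.

\subsection{Related Work}

\paragraph{Analytic Bounds}
For feedforward networks, LipLT recovers a bound of Combettes and Pesquet \cite{cp}, who introduced the averaged-operator model of activations that we use. Later refinements treat the $\ell_1$ and $\ell_\infty$ norms \cite{pintore} and weighted norms \cite{badings}. Rescaling of neurons is also studied in \cite{kuang}.

\paragraph{Semidefinite Bounds}
LipSDP \cite{lipsdp} is the usual reference for accuracy in polynomial time. ECLipsE and ECLipsE-Fast \cite{eclipse}, the closed forms of Syed and Hu \cite{syed}, and FLIP \cite{flip} construct feasible points of LipSDP, so they are never below its optimal value. Xu and Sivaranjani \cite{resnet} treat a residual block on a bounded input region, whereas our bounds are global. For one hidden layer and a scalar output, Wang, Prakriya and Jha \cite{geolip} obtain the ratio $\sqrt{\pi/2}$ against a different benchmark, the maximum over activation patterns. Relaxations of higher degree were applied to Lipschitz estimation in \cite{latorre,chen}, so raising the degree is not our idea. What Theorem~\ref{thm:sos} adds is an accuracy guarantee at a degree independent of width and depth.

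\paragraph{Few Quadratic Constraints}
Quadratic problems with a fixed number of constraints are tractable \cite{barvinok,bienstock}, but the exponent of the running time in these works grows with that number, which for us is the depth. Our analysis of a short window uses global correlation rounding \cite{brs} and the reweighting of pseudo-distributions \cite{bks}. The matrix-free version uses an auxiliary result, Lemma~\ref{lem:cover}, which we prove for completeness and do not count as a contribution. It combines eigenvector oracles as in \cite{hazan}, Blackwell's averaging argument \cite{blackwell}, and the orthogonalization behind the convexity of essential numerical ranges \cite{lipoon}.

\subsection{Preliminaries and Notation}

All norms are Euclidean or spectral. A contraction is a matrix of norm at most one. We consider networks
\begin{equation}\label{eq:net}
y_k=W_kx_k+\mathrm{bias}_k\quad(0\le k\le L),\qquad x_{k+1}=H_kx_k+G_k\phi_k(y_k)\quad(0\le k<L),
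\end{equation}
with input $x_0$, output $y_L$, and all dimensions at most $n$. Feedforward networks have $H_k=0$ and $G_k=I$.

Fix $\alpha<\beta$, and put $c=(\alpha+\beta)/2$ and $r=(\beta-\alpha)/2$. An activation $\phi$ is \emph{admissible} if $y\mapsto\phi(y)-cy$ is $r$-Lipschitz. It is \emph{coordinatewise} if it applies to each entry a scalar function with slopes in $[\alpha,\beta]$. Coordinatewise activations are admissible. For $[\alpha,\beta]=[0,1]$, so are softmax and the proximal maps of convex functions.

Let $\hat H_k=H_k+cG_kW_k$ and $\hat G_k=rG_k$. From now on, $x_k$ and $y_k$ denote differences between two trajectories. The loop transformation of \cite{liplt} gives
\begin{equation}\label{eq:inc}
y_k=W_kx_k,\qquad x_{k+1}=\hat H_kx_k+\hat G_kw_k,
\end{equation}
where $\|w_k\|\le\|y_k\|$ in the admissible case, and $|w_{k,i}|\le|y_{k,i}|$ for all $i$ in the coordinatewise case. We regard $x_k,y_k$ as linear functions of $(x_0,w_0,\dots,w_{L-1})$. With $\Phi_{k,j}=\hat H_{k-1}\cdots\hat H_j$ and $\Phi_{k,k}=I$, the LipLT bound is $m_L$, where
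\begin{equation}\label{eq:liplt}
m_k=\|W_k\Phi_{k,0}\|+\sum_{j<k}\|W_k\Phi_{k,j+1}\hat G_j\|\,m_j .
\end{equation}
We assume that every $m_k$ is positive.\footnote{If $m_L=0$, the network is constant. A hidden layer with $m_k=0$ has $y_k=w_k=0$ and can be absorbed into the next layer, which increases none of the quantities we compare with. Such layers are found almost surely by one pass through \eqref{eq:inc} with independent Gaussian $x_0,w_j$, in which $w_j$ is set to zero whenever $y_j=0$.}

The LipSDP bound $\LSDP$, taken for the whole network with one multiplier per neuron, is the infimum of $\sqrt\rho$ over $\rho$ and positive definite diagonal $T_k$ such that
\begin{equation}\label{eq:sdp}
\|y_L\|^2+\sum_{k<L}\big(y_k^\top T_ky_k-w_k^\top T_kw_k\big)\le\rho\|x_0\|^2\qquad\text{for all }x_0,w_0,\dots,w_{L-1}.
\end{equation}
This is the usual matrix inequality in the variables of \eqref{eq:inc}, since $(v-\alpha y)(\beta y-v)=r^2(y^2-w^2)$ for $v=cy+rw$. Sufficiently large scalar multipliers, chosen from the last layer backwards, are feasible. By convexity, allowing singular $T_k\succeq0$ therefore gives the same infimum.

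Throughout, $\eps\in(0,1]$ and $\theta=1+\eps$.

\section{The Optimal Constant for Loop Transformation}\label{sec:opt}

For contractions $S=(S_0,\dots,S_{L-1})$, define $J_{k,k}(S)=I$ and
\[
J_{k,j}(S)=(\hat H_{k-1}+\hat G_{k-1}S_{k-1}W_{k-1})\cdots(\hat H_j+\hat G_jS_jW_j),\qquad
\lambda_k=\max_S\|W_kJ_{k,0}(S)\|.
\]

\begin{proposition}\label{prop:opt}
The number $\lambda_L$ is the least Lipschitz constant of \eqref{eq:net} that is valid for all admissible activations. Moreover, there are orthogonal matrices $U_k$ and biases such that the network with hidden weights $(H_k,G_kU_k^\top,U_kW_k)$ and coordinatewise activation $t\mapsto\max(\alpha t,\beta t)$ has Lipschitz constant exactly $\lambda_L$.
\end{proposition}

Thus, even for ReLU, $\lambda_L$ is the best bound that ignores biases and is invariant under orthogonal changes of basis in the hidden layers. LipLT, ECLipsE-Fast and LipSDP with scalar multipliers are bounds of this kind.

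For coordinatewise activations one may first rescale the neurons. Given positive definite diagonal $T_0,\dots,T_{L-1}$, let $\lambda_L(T)$ be the constant for the hidden weights $(H_k,G_kT_k^{-1/2},T_k^{1/2}W_k)$, and set
\[
\lambda^\star=\inf_T\lambda_L(T).
\]
Rescaling replaces the constraint on $w_k$ by $w_k^\top T_kw_k\le y_k^\top T_ky_k$. Hence $\lambda^\star$ is a Lipschitz constant in the coordinatewise case, and \eqref{eq:sdp} gives $\lambda^\star\le\LSDP$.

The next lemma says that an error of relative size $\tau$ at one layer has relative size at most $\tau$ at every later layer.

\begin{lemma}\label{lem:key}
For all $j<k$ and all contractions $S$,
\begin{equation}\label{eq:key}
\lambda_j\,\|W_kJ_{k,j+1}(S)\hat G_j\|\le\lambda_k .
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] $\lambda_k\le m_k\le2^k\lambda_k$. In particular, $\lambda_k>0$.
\item[(b)] If \eqref{eq:inc} holds with $\|w_j\|\le\|y_j\|+\tau\lambda_j$ for all $j<k$, then $\|y_k\|\le(\|x_0\|+k\tau)\lambda_k$.
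\end{enumerate}
\end{lemma}

\section{Estimation of Lipschitz Constants via Sliding Windows}\label{sec:main}

\paragraph{Merging the early layers}
Let $s\ge1$, and suppose we have bounds $b_j\ge\lambda_j$ for $j<s$. Define
\begin{equation}\label{eq:E}
F_{-1}=\Phi_{s,0},\quad F_j=b_j\Phi_{s,j+1}\hat G_j,\quad p_j=\eps\theta^{j-s},\quad
E=\big[\,p_{-1}^{-1/2}F_{-1}\ \cdots\ p_{s-1}^{-1/2}F_{s-1}\,\big].
\end{equation}
Then $\sum_{j=-1}^{s-1}p_j\le1$, and unrolling \eqref{eq:inc} gives
\begin{equation}\label{eq:xi}
x_s=E\xi,\qquad \xi=\big(\sqrt{p_{-1}}\,x_0,\ \sqrt{p_0}\,w_0/b_0,\ \dots,\ \sqrt{p_{s-1}}\,w_{s-1}/b_{s-1}\big).
\end{equation}
The \emph{window} from $s$ to $k$ is the system \eqref{eq:inc} started at $x_s=E\xi$, with a free input $\xi$ and output $y_k$. After absorbing $E$ into $\hat H_s$ and $W_s$, it is a system of the same form and of depth $k-s$. Its optimal constant is $\lambda'_k=\max_S\|W_kJ_{k,s}(S)E\|$.

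\begin{lemma}\label{lem:merge}
If $\lambda_j\le b_j\le\theta^{j+1}\lambda_j$ for all $j<s$, then $\lambda_k\le\lambda'_k\le\eps^{-1}\theta^{s+1}\lambda_k$ for all $k\ge s$.
\end{lemma}

The weights $p_j$ can decay geometrically because older bounds have accumulated less error. The remaining loss $1/\eps$ is absorbed by a window of length
\begin{equation}\label{eq:ell}
\ell=1+\lceil\log_\theta(1/\eps)\rceil,\qquad\text{for which}\qquad \lambda_k\le\lambda_k'\le\theta^k\lambda_k\ \text{ when }s=k-\ell .
\end{equation}
It remains to treat networks of depth at most $\ell$ with a loss of $\theta$. We do so in two ways. All proofs are in the appendix.

\subsection{Coordinatewise Activations}

Consider a linear functional $\pE$ on homogeneous polynomials (forms) of degree $2q$ in $(x_0,w_0,\dots,w_{L-1})$. Call it \emph{positive} if it is nonnegative on sums of squares. Say that it \emph{respects} a quadratic form $g$ if $\pE[g\sigma]\ge0$ for every form $\sigma$ of degree $2q-2$ that is a sum of squares. Define $\rho_q\ge0$ by
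\begin{equation}\label{eq:rho}
\rho_q^{2q}=\sup\Big\{\pE\|y_L\|^{2q}\ :\ \pE\text{ is positive and respects every }y_{k,i}^2-w_{k,i}^2,\ \ \pE\|x_0\|^{2q}\le1\Big\}.
\end{equation}
Each condition is a linear matrix inequality in the values of $\pE$ on monomials. Thus \eqref{eq:rho} is a semidefinite program of size $((L+1)n)^{O(q)}$. We first consider shallow networks.

\begin{lemma}\label{lem:sos}
Let $k\le\ell$ and $q\ge1+\big(96(\ell+1)^{5/2}\eps^{-3/2}\big)^5$. If $\pE$ is positive and respects $\|y_j\|^2-\|w_j\|^2$ for all $j<k$, then
\[
\pE\|y_k\|^{2q}\le(\theta\lambda_k)^{2q}\,\pE\|x_0\|^{2q}.
\]
\end{lemma}

Combining this with Lemma~\ref{lem:merge} yields our main result.

\begin{theorem}\label{thm:sos}
Suppose the activations in \eqref{eq:net} are coordinatewise. For every $\eps\in(0,1]$ there is $q=\poly(1/\eps)$, depending only on $\eps$, such that $\rho_q$ is a Lipschitz constant of the network and
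\[
\rho_q\le\min\big\{m_L,\ \LSDP,\ (1+\eps)^{L+1}\lambda^\star\big\}.
\]
\end{theorem}

The windows and the rescaling appear only in the proof. The program does not have to find either of them.

\subsection{Matrix-Free Estimation}

Suppose now that the weights are available only through \emph{products}, that is, multiplications of a vector by $H_k$, $G_k$, $W_k$ or a transpose. This is the setting in which LipLT is implemented. We count exact operations on real numbers.

\begin{lemma}\label{lem:shallow}
For a network of depth $k\le\ell$ and $\delta\in(0,1/2)$, one can compute with probability at least $1-\delta$ a number in $[\lambda_k,\theta\lambda_k]$, using $2^{\poly(1/\eps)}\log(n/\delta)$ products. The number of further operations is at most $n$ times a bound of the same form.
\end{lemma}

The recursion that replaces \eqref{eq:liplt} is as follows. For $k\le\ell$, let $b_k$ be the output of Lemma~\ref{lem:shallow} for the first $k$ layers. For $k>\ell$, let $b_k$ be its output for the window from $s=k-\ell$ to $k$, with $E$ built from $b_0,\dots,b_{s-1}$.

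\begin{theorem}\label{thm:free}
Let $\eps\in(0,1]$ and $\delta\in(0,1/2)$. Using $2^{\poly(1/\eps)}L^2\log(nL/\delta)$ products and $n$ times as many further operations, the recursion returns numbers that satisfy, with probability at least $1-\delta$,
\[
\lambda_k\le b_k\le(1+\eps)^{k+1}\lambda_k\qquad(0\le k\le L).
\]
On this event, $b_k$ is a Lipschitz constant of $x_0\mapsto y_k$ for all admissible activations. If $\alpha=0$ and all $H_k=0$, a different choice of $E$ reduces $L^2$ to $L$.
\end{theorem}

\paragraph{Complexity}
The implementation in \cite{liplt} uses $\Theta(L^3)$ products per step of the power method, which it batches into $O(L)$ parallel rounds. Up to a logarithm and the dependence on $\eps$, Theorem~\ref{thm:free} uses $L^2$ products in total. For feedforward ReLU networks it uses $L$, as does the product of the layer norms.

\section{Comparison and Optimality}\label{sec:comp}

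\begin{proposition}\label{prop:gap}
Let $[\alpha,\beta]=[0,1]$. For every even $L$ there exist
\begin{enumerate}
\item[(a)] a residual network with $m_L=2^L\lambda_L$;
\item[(b)] a residual network with $\min\{m_L,\LSDP\}\ge2^{L/4}\lambda_L$;
\item[(c)] a feedforward network with $\min\{m_L,\LSDP\}\ge(36/35)^{L/2}\lambda_L$.
\end{enumerate}
\end{proposition}

For $\eps\le0.01$, both of our bounds are therefore exponentially smaller, on the networks in (b) and (c), than every bound obtained from a feasible point of LipSDP. Our guarantee has the form $e^{O(\eps L)}$ for every fixed $\eps$. The power of $L$ in this exponent cannot be lowered.

\begin{theorem}\label{thm:hard}
Fix $\delta\in(0,1)$. Given the integer weights of a residual ReLU network, it is NP-hard to compute a number that is a Lipschitz constant for all biases and is at most $\exp(L^{1-\delta})\lambda_L$. Since $\lambda^\star\le\lambda_L$, the same holds with $\lambda^\star$ in place of $\lambda_L$.
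\end{theorem}

\section{Limitations}

\textbf{(1)} The degree in Theorem~\ref{thm:sos} and the constant in Theorem~\ref{thm:free} are far too large for practice, and we report no experiments. Unlike LipLT, neither bound is a closed formula suited to training. \textbf{(2)} We treat only the $\ell_2$ norm. \textbf{(3)} Accuracy is measured against $\lambda_L$ and $\lambda^\star$. The Lipschitz constant for a particular activation and particular biases can be much smaller. \textbf{(4)} Our hardness proof uses skip connections.

\section{Conclusion}

The best constant implied by loop transformation can be approximated efficiently to within $1+\eps$ per layer, at any width and depth, and a factor $\exp(L^{1-\delta})$ is out of reach unless $\mathrm P=\mathrm{NP}$. For coordinatewise activations, one semidefinite program of constant degree achieves this for all rescalings at once and is never worse than LipLT or LipSDP. How much of the gain is available with small degrees and short windows remains open.

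\appendix
\section{Supplementary Material}

\subsection{Proofs for Section \ref{sec:opt}}

We often use that $\|w\|\le\|y\|$ holds if and only if $w=Sy$ for some contraction $S$. Thus $\lambda_k$ is the maximum of $\|y_k\|$ subject to \eqref{eq:inc}, $\|x_0\|\le1$, and $\|w_j\|\le\|y_j\|$ for $j<k$.

\begin{proof}[Proof of Proposition \ref{prop:opt}]
By this observation, $\lambda_L$ is a Lipschitz constant for admissible activations. The function $\|W_LJ_{L,0}(S)\|$ is convex in each $S_k$, and the extreme contractions are orthogonal. So some maximizing trajectory has $\|w_k\|=\|y_k\|$ for all $k<L$. Without changing that trajectory, we may take each $S_k$ to be the identity or a Householder reflection. Write $S_k=U_k^\top\Sigma_kU_k$, with $U_k$ orthogonal and $\Sigma_k$ a diagonal sign matrix.

In the network with weights $(H_k,G_kU_k^\top,U_kW_k)$, choose the biases successively so that, at input $0$, the pre-activation of layer $k$ is the diagonal of $\Sigma_k$. Near this input, the activation has derivative $cI+r\Sigma_k$, and the network has Jacobian $W_LJ_{L,0}(S)$. Its Lipschitz constant is therefore at least $\lambda_L$. The same function is computed by the original weights with activations of the form $y\mapsto U_k^\top\phi(U_ky+\text{const})$, and these are admissible. Both claims follow.
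\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
The matrix $M=W_kJ_{k,j+1}(S)$ does not depend on $S_0,\dots,S_j$. Choose a unit vector $x_0$ and $S_0,\dots,S_{j-1}$ with $\|y_j\|=\lambda_j$. If $\|w\|=\lambda_j$, then both $w_j=w$ and $w_j=-w$ are allowed. Hence $\|M\hat H_jx_j\pm M\hat G_jw\|\le\lambda_k$. Taking half the difference gives $\|M\hat G_jw\|\le\lambda_k$, which proves \eqref{eq:key}.

(a) Unrolling \eqref{eq:inc} gives
\begin{equation}\label{eq:unroll}
y_k=W_k\Phi_{k,0}x_0+\sum_{j<k}W_k\Phi_{k,j+1}\hat G_jw_j,
\end{equation}
so $\lambda_k\le m_k$ by induction, as in \cite{liplt}. Conversely, $\|W_k\Phi_{k,0}\|\le\lambda_k$, and induction together with \eqref{eq:key} at $S=0$ gives $m_k\le(1+\sum_{j<k}2^j)\lambda_k=2^k\lambda_k$.

(b) Write $w_j=S_jy_j+e_j$ with $\|S_j\|\le1$ and $\|e_j\|\le\tau\lambda_j$. Then
$y_k=W_kJ_{k,0}(S)x_0+\sum_{j<k}W_kJ_{k,j+1}(S)\hat G_je_j$. By \eqref{eq:key}, each term of the sum has norm at most $\tau\lambda_k$.
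\end{proof}

\subsection{Proofs for Section \ref{sec:main}}

\begin{proof}[Proof of Lemma \ref{lem:merge}]
If $\|x_0\|\le1$ and $\|w_j\|\le\|y_j\|$ for all $j$, then $\|w_j\|\le b_j$ for $j<s$. So $\|\xi\|\le1$ in \eqref{eq:xi}, which proves $\lambda_k\le\lambda'_k$.

For the upper bound, let $M=W_kJ_{k,s}(S)$. Taking $S_i=0$ for $i<s$, the definition of $\lambda_k$ and \eqref{eq:key} give $\|MF_j\|\le\theta^{j+1}\lambda_k$ for $-1\le j<s$. Hence
\[
\|ME\|^2\le\sum_{j=-1}^{s-1}\frac{\|MF_j\|^2}{p_j}\le\frac{\theta^{s+2}\lambda_k^2}{\eps}\sum_{j=-1}^{s-1}\theta^j\le\frac{\theta^{2s+2}\lambda_k^2}{\eps^2}.\qedhere
\]
\end{proof}

\paragraph{Three facts on positive functionals}
Let $\pE$ be positive, and let $a,b,a_j$ be positive semidefinite quadratic forms. Products of such forms are sums of squares.
\begin{enumerate}
\item[(F1)] If $a-b$ is a nonnegative combination of squares and of forms respected by $\pE$, then $\pE b^q\le\pE a^q$. Indeed, $a^q-b^q=(a-b)\sum_{i<q}a^ib^{q-1-i}$.
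\item[(F2)] $\pE a^q\ge q\,\pE[ab^{q-1}]-(q-1)\pE b^q$. Indeed,
\[
a^q-qab^{q-1}+(q-1)b^q=(a-b)^2\sum_{i=0}^{q-2}(i+1)a^{q-2-i}b^i .
\]
\item[(F3)] If $\pi_j\ge0$, $\sum\pi_j\le1$ and $\pE a_j^q\le1$, then $\pE(\sum\pi_ja_j)^q\le1$. To see this, apply (F2) to $a_j$ and $b=\sum\pi_ja_j$, multiply by $\pi_j$, and sum.
\end{enumerate}

\begin{proof}[Proof of Lemma \ref{lem:sos}]
Set
\[
p=k+1,\qquad\kappa=\frac{\eps}{4p},\qquad\tau=\frac{\eps}{24p},\qquad\gamma=\frac{\tau\sqrt\kappa}{2p}=\frac{\eps^{3/2}}{96p^{5/2}},
\]
so that $q-1\ge\gamma^{-5}$. Use the variables $z=(z_0,\dots,z_k)$, where $z_0=x_0$ and $z_{j+1}=w_j/\lambda_j$. By \eqref{eq:key} and \eqref{eq:unroll}, $\|y_j\|\le\sqrt p\,\lambda_j\|z\|$ for $j\le k$. Define the positive definite form
\[
N=\|y_k\|^2/\lambda_k^2+\kappa\|z\|^2 .
\]
By (F1), $\pE\|y_k\|^{2q}\le\lambda_k^{2q}\,\pE N^q$. If $\pE N^q=0$ we are done. Otherwise normalize $\pE N^q=1$. It suffices to prove $\pE\|x_0\|^{2q}\ge\theta^{-2q}$.

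\emph{Step 1: passing to the sphere.}
Choose linear coordinates $\zeta$ in which $N=\|\zeta\|^2$. Extend $\pE$ to all polynomials of degree at most $2q$ by sending odd forms to $0$, and a form $f$ of degree $2i$ to $\pE[fN^{q-i}]$. With $g_j=\|y_j\|^2-\|w_j\|^2$, we then have
\begin{equation}\label{eq:pe}
\pE1=1,\qquad\pE[(N-1)f]=0,\qquad\pE f^2\ge0,\qquad\pE[g_jf^2]\ge0
\end{equation}
whenever the argument has degree at most $2q$. To check the inequalities, split $f$ into its even and odd parts. The cross term is odd. Each part can be made homogeneous using powers of $N$, and $N$ is a sum of squares.

\emph{Step 2: reducing the covariance.}
Consider any functional satisfying \eqref{eq:pe} up to degree $2d$, with $d\ge2$. Let $a=\pE\zeta$ and $\Sigma=\pE\zeta\zeta^\top-aa^\top$. Then $\Sigma\succeq0$ and $\|a\|^2+\operatorname{tr}\Sigma=1$. Suppose that $\sigma=\|\Sigma\|>\gamma^2$, and let $v$ be a corresponding unit eigenvector. Put
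\[
h_\pm=\tfrac14\|\zeta\pm v\|^2,\qquad\pi_\pm=\pE h_\pm=\tfrac12(1\pm v^\top a)>0,\qquad\pE_\pm f=\pE[h_\pm f]/\pi_\pm .
\]
Both $\pE_\pm$ satisfy \eqref{eq:pe} up to degree $2d-2$. Modulo $N-1$ we have $h_\pm=(1\pm v^\top\zeta)/2$. Therefore $\pE=\pi_+\pE_++\pi_-\pE_-$ up to that degree, and the new means are $a_\pm=a\pm\sigma v/(2\pi_\pm)$. It follows that
\[
\pi_+\|a_+\|^2+\pi_-\|a_-\|^2=\|a\|^2+\frac{\sigma^2}{4\pi_+\pi_-}\ge\|a\|^2+\gamma^4 .
\]
Starting from the functional of Step 1, move to $\pE_\pm$ with probability $\pi_\pm$, and repeat. Stop when $\|\Sigma\|\le\gamma^2$ or after $q-1$ moves. Since $\|a\|^2\le1$ throughout, the expected number of moves is at most $\gamma^{-4}$. By Markov's inequality, the final functional $\pE'$ has $\|\Sigma\|\le\gamma^2$ with probability at least $1-\gamma$. It always satisfies \eqref{eq:pe} up to degree two, and its average equals $\pE$ on quadratics.

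\emph{Step 3: rounding.}
Suppose $\pE'$ has $\|\Sigma\|\le\gamma^2$. Draw $\zeta$ from the Gaussian distribution with the same mean and covariance. For a linear map $F$, the variable $X=\|F\zeta\|$ satisfies $\mathbb EX^2=\pE'\|F\zeta\|^2$. Using $0\le\mathbb EX\le(\mathbb EX^2)^{1/2}$ and then the Gaussian Poincar\'e inequality,
\[
\mathbb E\big(X-(\mathbb EX^2)^{1/2}\big)^2\le2\operatorname{Var}X\le2\|F\|^2\gamma^2 .
\]
Apply this to the $2p$ maps that send $\zeta$ to $z_0,\dots,z_k$, to $y_0/\lambda_0,\dots,y_{k-1}/\lambda_{k-1}$, and to $\zeta$. Each has $\|F\|^2\le p/\kappa$, so the expected squared deviations sum to at most $4p^2\gamma^2/\kappa=\tau^2$. There is therefore a real point at which every deviation is at most $\tau$. Write $t=(\pE'\|x_0\|^2)^{1/2}$. Since $\pE'g_j\ge0$ and $\pE'N=1$, this point satisfies
\[
\|x_0\|\le t+\tau,\qquad\|w_j\|\le\|y_j\|+2\tau\lambda_j,\qquad\sqrt N\ge1-\tau .
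\]
By Lemma~\ref{lem:key}(b), all of $\|z_0\|,\dots,\|z_k\|$ and $\|y_k\|/\lambda_k$ are at most $t+2p\tau$. Hence $1-\tau\le\sqrt{1+\kappa p}\,(t+2p\tau)$, which gives
\[
t\ge1-\kappa p/2-3p\tau=1-\eps/4 .
\]

\emph{Step 4: averaging.}
Steps 2 and 3 show that
\[
u:=\pE\big[\|x_0\|^2N^{q-1}\big]\ge(1-\gamma)(1-\eps/4)^2\ge1-3\eps/4\ge\theta^{-2}.
\]
Finally, (F2) with $a=\|x_0\|^2$ and $b=uN$ gives $\pE\|x_0\|^{2q}\ge u^q\ge\theta^{-2q}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sos}]
Take $\ell$ from \eqref{eq:ell} and the least $q$ allowed by Lemma~\ref{lem:sos}. Consider two trajectories whose inputs are at distance one. Evaluation at the corresponding point $(x_0,w_0,\dots,w_{L-1})$ is feasible in \eqref{eq:rho}. The constraints on $w$ are homogeneous, so any other nonzero input distance can be normalized to one. Hence $\rho_q$ is a Lipschitz constant. For the upper bounds, let $\pE$ be any feasible functional.

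\emph{LipSDP.} If \eqref{eq:sdp} holds, then $\rho\|x_0\|^2-\|y_L\|^2$ is a nonnegative combination of squares and respected forms. By (F1), $\pE\|y_L\|^{2q}\le\rho^q$. Thus $\rho_q\le\LSDP$.

\emph{LipLT.} We show by induction that $\pE\|y_k\|^{2q}\le m_k^{2q}$. By (F1), the hypothesis gives $\pE\|w_j/m_j\|^{2q}\le1$ for $j<k$. Let $\pi_{-1},\pi_0,\dots,\pi_{k-1}$ be the terms of \eqref{eq:liplt} divided by $m_k$, so that they sum to one. By \eqref{eq:unroll} and Cauchy--Schwarz, the inequality
\[
\|y_k/m_k\|^2\le\pi_{-1}\|x_0\|^2+\sum_{j=0}^{k-1}\pi_j\|w_j/m_j\|^2
\]
holds at every point. A nonnegative quadratic form is a sum of squares, so (F1) and (F3) complete the induction.

\emph{The optimal constant.} Put $b_k=\theta^{k+1}\lambda_k$. We show by induction that $\pE\|y_k\|^{2q}\le b_k^{2q}$. For $k\le\ell$ this follows from Lemma~\ref{lem:sos}.

Let $k>\ell$ and $s=k-\ell$, and define $E,\xi$ by \eqref{eq:E} and \eqref{eq:xi}. The hypothesis, (F1) and (F3) give $\pE\|\xi\|^{2q}\le1$. Substituting the linear expression \eqref{eq:xi} for the input of the window turns $\pE$ into a positive functional on forms in $(\xi,w_s,\dots,w_{k-1})$. Since $x_s=E\xi$ identically, this functional respects $\|y_j\|^2-\|w_j\|^2$ for $s\le j<k$. The constants $\lambda'_s,\dots,\lambda'_k$ of the window are positive by Lemma~\ref{lem:merge}. Applying Lemma~\ref{lem:sos} to the window, and then \eqref{eq:ell}, we obtain
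\[
\pE\|y_k\|^{2q}\le(\theta\lambda'_k)^{2q}\le b_k^{2q}.
\]
This proves $\rho_q\le\theta^{L+1}\lambda_L$.

Rescaling by $T$ amounts to the change of variables $w_k\mapsto T_k^{1/2}w_k$, which multiplies each form $y_{k,i}^2-w_{k,i}^2$ by a positive number. It preserves $\rho_q$ and the positivity of every $m_k$. Hence $\rho_q\le\theta^{L+1}\lambda_L(T)$ for all $T$, and we take the infimum.
\end{proof}

\paragraph{Tools for the matrix-free recursion}
We use the standard guarantee for the power method \cite{kw}. For a positive semidefinite matrix $B$ of order $N$ and $\eta,\delta\in(0,1/2]$, a Gaussian start and $O(\eta^{-1}\log(N/(\eta\delta)))$ multiplications give a unit vector $v$ with $v^\top Bv\ge(1-\eta)\|B\|$, with probability at least $1-\delta$.

\begin{lemma}\label{lem:cover}
Let $Q_1,\dots,Q_d$ be symmetric matrices of order $N$ and norm at most $d^{-1/2}$. Let $Q(x)=(x^\top Q_ix)_{i\le d}$ and $\eta,\delta\in(0,1/2]$. One can compute a list of $2^{\poly(d/\eta)}$ vectors such that, with probability at least $1-\delta$, for every $\|x\|\le1$ some listed $z$ has $\|Q(z)-Q(x)\|\le20\eta$. This takes $2^{\poly(d/\eta)}\log(N/\delta)$ multiplications by the $Q_i$ and $N$ times as many further operations.
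\end{lemma}

\begin{proof}
For $D\in\R^d$ we have $\|\sum_i D_iQ_i\|\le\|D\|$. Hence $\|Q(x)-Q(x')\|\le\|x-x'\|\,\|x+x'\|$.

\emph{Construction.} Let $R=\lceil\eta^{-2}\rceil$. We build a tree of subspaces of depth $R$ with root $\{0\}$. A node $V$ has one child for each pair $(a,t)$, where $a$ lies in an $\eta$-net of the unit ball of $V$, and $t$ lies in an $\eta$-net of the ball of radius $2$ in $\R^d$. To form the child, set $U^0=V+\operatorname{span}_i\{Q_ia\}$ and $D^0=0$. For $h=1,\dots,R$, find a vector $u^h$ that maximizes $\langle D^{h-1},Q(u)\rangle$ over the unit ball of $(U^{h-1})^\perp$, up to an additive error $\eta\|D^{h-1}\|$. Then set
\[
D^h=D^{h-1}+t-Q(u^h),\qquad U^h=U^{h-1}+\operatorname{span}_i\{Q_iu^h\}.
\]
The child is $U^R$, and we list $z=a+R^{-1/2}\sum_hu^h$. All cross terms in $Q(z)$ vanish by construction, so
\begin{equation}\label{eq:Qz}
Q(z)=Q(a)+t-D^R/R .
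\end{equation}

\emph{Cost.} If $D=D^{h-1}$ is zero, take $u^h=0$. Otherwise let $P$ project onto $(U^{h-1})^\perp$, and run the power method with accuracy $\eta/2$ on $\frac12\big(I+P\sum_iD_iQ_iP/\|D\|\big)$. If it returns $v$, the better of $Pv$ and $0$ is a valid choice of $u^h$. Every subspace has dimension at most $dR(R+1)$. With nets obtained from grids, the tree has $2^{\poly(d/\eta)}$ nodes. A union bound over the calls to the power method gives the stated cost.

\emph{Accuracy.} Assume that all calls succeed, and fix $x$. Follow a branch on which, at each node $V$, $\|a-P_Vx\|\le\eta$ and $\|t-(Q(x)-Q(a))\|\le\eta$. The subspaces on this branch are nested, so some edge $V\subseteq V'$ has $\|P_{V'}x-P_Vx\|^2\le1/R\le\eta^2$.

On that edge let $x^\perp=x-P_{V'}x$. Then $\|x-a-x^\perp\|\le2\eta$ and $\|x+a+x^\perp\|\le3$. Also $Q(a+x^\perp)=Q(a)+Q(x^\perp)$, because $Q_ia\in V'$. Hence $\|t-Q(x^\perp)\|\le7\eta$. The vector $x^\perp$ is a candidate in each of the $R$ maximizations, so $\langle D^{h-1},t-Q(u^h)\rangle\le8\eta\|D^{h-1}\|$. As $\|t-Q(u^h)\|\le3$, we get
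\[
\|D^h\|^2\le\|D^{h-1}\|^2+16\eta\|D^{h-1}\|+9 .
\]
Thus $\Delta=\max_h\|D^h\|$ satisfies $\Delta^2\le16\eta R\Delta+9R$. This gives $\Delta\le16\eta R+3\sqrt R\le19\eta R$, and \eqref{eq:Qz} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shallow}]
We compute $\mu_j\in[\lambda_j,\theta\lambda_j]$ for $j=0,\dots,k$ in turn, and describe the last step. Put $p=k+1$ and $\tau=\eps/(6p^{3/2})$. Substitute $x_0=z_0$ and $w_j=\mu_jz_{j+1}$ in \eqref{eq:inc}, and write $y_j=C_jz$. By \eqref{eq:key} and $\theta\le2$, each block of $C_j$ has norm at most $2\lambda_j$. The power method yields numbers $\nu_j$ with
\[
\|C_j\|\le\nu_j\le2\|C_j\|\le4\sqrt p\,\lambda_j .
\]
A trajectory attaining $\lambda_k$ corresponds to a vector $z^*$ whose blocks have norm at most one, with $\mu_j\|z^*_{j+1}\|\le\|C_jz^*\|$ for $j<k$ and $\|C_kz^*\|=\lambda_k$.

Apply Lemma~\ref{lem:cover} to the $d=2p$ forms $\|z_j\|^2/\sqrt d$ and $\|C_jz\|^2/(\nu_j^2\sqrt d)$, with $\eta=\tau^2/(20p\sqrt d)$, and multiply the listed vectors by $\sqrt p$. Since $\|z^*\|\le\sqrt p$, one of the resulting vectors satisfies
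\[
\big|\|z_j\|-\|z_j^*\|\big|\le\tau,\qquad\big|\|C_jz\|-\|C_jz^*\|\big|\le\tau\nu_j\qquad(0\le j\le k).
\]
In particular, it passes the test
\[
\|z_0\|\le1+\tau,\qquad\mu_j\|z_{j+1}\|\le\|C_jz\|+\tau(\mu_j+\nu_j)\quad(j<k).
\]
Let $\mu_k$ be $\tau\nu_k$ plus the largest value of $\|C_kz\|$ among the vectors that pass. Then $\mu_k\ge\lambda_k$. On the other hand, $\mu_j+\nu_j\le6\sqrt p\,\lambda_j$, so Lemma~\ref{lem:key}(b) gives
\[
\mu_k\le\big(1+\tau+6k\sqrt p\,\tau+4\sqrt p\,\tau\big)\lambda_k\le(1+6p^{3/2}\tau)\lambda_k=\theta\lambda_k .
\]
Multiplication by $C_j$ or $C_j^\top$ is one forward or backward pass through \eqref{eq:inc}. Since $p$ and $1/\eta$ are at most $\poly(1/\eps)$, the cost follows from Lemma~\ref{lem:cover} and a union bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Give each of the $L+1$ calls to Lemma~\ref{lem:shallow} failure probability $\delta/(L+1)$, and assume that all succeed. The claimed inequalities are immediate for $k\le\ell$. For $k>\ell$, induction and \eqref{eq:ell} give
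\[
\lambda_k\le\lambda'_k\le b_k\le\theta\lambda'_k\le\theta^{k+1}\lambda_k .
\]
The matrix $E$ is never formed. Multiplying by $E$ or $E^\top$ is one pass through the first $s$ layers of \eqref{eq:inc} and takes $O(L)$ products. The input of a window has dimension $O(nL)$. This gives the stated cost.

If $\alpha=0$ and all $H_k=0$, then $c=r$ and $x_s=\hat G_{s-1}(y_{s-1}+w_{s-1})$. Take $E=2b_{s-1}\hat G_{s-1}$ instead. Then $\lambda_k\le\lambda'_k$ as before, and \eqref{eq:key} gives $\lambda'_k\le2\theta^s\lambda_k\le\eps^{-1}\theta^{s+1}\lambda_k$. So \eqref{eq:ell} still holds, and multiplication by $E$ is now a single product.
\end{proof}

\subsection{Proofs for Section \ref{sec:comp}}

Here $c=r=1/2$. We may prescribe $\hat H_k,\hat G_k,W_k$ freely, by taking $G_k=2\hat G_k$ and $H_k=\hat H_k-\hat G_kW_k$.

\begin{proof}[Proof of Proposition \ref{prop:gap}]
(a) Index the state by the pairs $(i,j)$ with $-1\le i<j\le L$. Let $W_k$ read the coordinates $(\cdot,k)$, and let $\hat G_k$ copy distinct entries of $w_k$ into the coordinates $(k,\cdot)$. Pad both matrices with zeros so that the dimensions agree. Let $\hat H_k$ erase these two sets of coordinates and keep the rest. Then $\|w_k\|\le\|y_k\|$ implies $\|x_{k+1}\|\le\|x_k\|$, so $\lambda_L\le1$. The coordinate $(j,k)$ survives from layer $j$ to layer $k$, so every matrix norm in \eqref{eq:liplt} equals one. Hence $m_L=2^L$ and $\lambda_L=1$.

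For (b) and (c), we use that both $m_L$ and $\LSDP$ are at least $\|W_LJ_{L,0}(S)\|$ for all \emph{complex} diagonal contractions $S_k$. For $m_L$, apply the triangle inequality to \eqref{eq:unroll}. For $\LSDP$, add the instances of \eqref{eq:sdp} for the real and imaginary parts of a trajectory. In each case we construct a block of two layers with scalar input and output, and connect $L/2$ copies in series. The gain $W_LJ_{L,0}(S)$ is then the product of the gains of the blocks.

(b) Take $W_0=1$, $\hat H_0=(1,0)^\top$, $\hat G_0=(0,1)^\top$, $W_1=(1,-1)$, $\hat H_1=(1,1)$ and $\hat G_1=W_2=1$. The gain is $1+s_0+s_1(1-s_0)$, a form of the CHSH expression. Its largest modulus on $[-1,1]^2$ is $2$. At $s_0=s_1=\mathrm i$ its modulus is $2\sqrt2$.

(c) Let $U=\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ and $\Delta=\operatorname{diag}(1,\sqrt3)$. Take the feedforward block with
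\[
W_0=Ue_1,\qquad W_1=4U\Delta U\Delta U,\qquad W_2=e_1^\top U .
\]
Consecutive blocks are joined by the matrix $W_0W_2$. The gain of a block is $X'^\top UX$, where $X=\Delta(e_1+US_0Ue_1)$ and $X'=\Delta(e_1+US_1^\top Ue_1)$. For $S_0=S_1=\operatorname{diag}(e^{\mathrm i\pi/3},e^{-\mathrm i\pi/3})$ we get $X=X'=\frac32(1,\mathrm i)^\top$, and the gain has modulus $9/2$.

For real contractions, bilinearity lets us take $X$ and $X'$ on the ellipse $(X_1-1)^2+X_2^2/3=1$. In polar coordinates this ellipse is $R=6\cos\varphi/(2+C)$, where $C=\cos2\varphi$. Thus
\[
R^2=\frac92\Big(1-\frac{C^2}{(2+C)^2}\Big)\le\frac92\Big(1-\frac{C^2}9\Big).
\]
Let $\sigma=|C|+|C'|\le2$. The arithmetic-geometric mean inequality gives $RR'\le\frac92(1-\sigma^2/36)$. The gain equals $RR'\cos(\varphi+\varphi'-\pi/4)$, and the square of this cosine is $\frac12(1+\sin(2\varphi+2\varphi'))\le\frac12(1+\sigma)$. So the modulus of the gain is at most
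\[
\frac92\Big(1-\frac{\sigma^2}{36}\Big)\min\Big\{1,\frac{1+\sigma}2\Big\}^{1/2}.
\]
This expression increases on $[0,1]$ and decreases on $[1,2]$. Its maximum is $\frac92\cdot\frac{35}{36}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
It is NP-hard to compute the size $\kappa\ge1$ of a maximum cut in a simple graph on $N\ge2$ vertices \cite{gjs}. Let $\Gamma$ be the Laplacian of the graph. We build a block of $2N$ layers, each with one neuron, whose state is $(t,u,t')\in\R\times\R^N\times\R$.

The block embeds its scalar input as $(t,0,0)$. For $i=1,\dots,N$, its $i$th layer reads $y=t$ and adds $w$ to $u_i$, and its $(N+i)$th layer reads $y=(\Gamma u)_i$ and adds $w$ to $t'$. Its output is $t'$. The embedding and the final projection are absorbed into the first and last layers, and all weights are integers. The gain is $s'^\top\Gamma s$ with $s,s'\in[-1,1]^N$. Since $\Gamma\succeq0$, its largest modulus is $\max_{s\in\{\pm1\}^N}s^\top\Gamma s=4\kappa$.

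Connect $R$ blocks in series, so that $L=2NR$ and $\lambda_L=(4\kappa)^R$. With one neuron per layer, we can take $U_k=1$ in the proof of Proposition~\ref{prop:opt}. Thus some choice of biases gives this ReLU network the Lipschitz constant $\lambda_L$. A number $B$ as in the theorem therefore satisfies
\[
(4\kappa)^R\le B\le\exp\big((2NR)^{1-\delta}\big)(4\kappa)^R .
\]
Since $\kappa\le N^2/2$, consecutive possible values of $(4\kappa)^R$ differ by a factor of at least $(1+2/N^2)^R\ge\exp(R/N^2)$. Choose $R$ to be the least integer with $R^\delta>2N^3$, which is polynomial in $N$. Then $R/N^2>(2NR)^{1-\delta}$, so $\kappa$ is the largest integer with $(4\kappa)^R\le B$.
\end{proof}

\end{document}
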